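# Sharp Limits of Loss-Minimization Oracles for Offline Policy Evaluation under Low Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a fixed linear representation that realizes the value function, offline policy evaluation reduces to repeated regression under the low distribution shift condition $\kappa:=\gamma^2C_{\rm policy}<1$ (Wang, Wu, Salakhutdinov and Kakade, 2021). We determine how far this guarantee extends when the representation is trained as well. We consider a finite realizable class $\mathcal F$ that is accessed only through a loss-minimization oracle, and we assume that every $m$ of its members jointly satisfy the same condition, for a given $m\ge2$.

Polynomially many samples suffice for every fixed $\kappa<1$, but convex losses stop being sufficient earlier. The threshold is $\kappa=1-1/m$ for sums of pointwise convex losses, as in supervised learning. It is $\kappa=1-1/(2m-1)^2$ for arbitrary convex losses, including Bellman residuals. Above these thresholds, constant accuracy has worst-case cost $|\mathcal F|^{\Omega(1)}$ in samples and oracle use, even if 99% of the data are on-policy. Below them, an ensemble method has polynomial cost. The same method handles every $\kappa<1$ if least squares with negative weights is available.

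## 1 Introduction

Many offline reinforcement learning (RL) methods are reductions to supervised learning. They form labels from the data and the current predictor, fit a new predictor, and repeat. Fitted Q-Iteration (FQI) is the standard example.

Wang, Wu, Salakhutdinov and Kakade (2021), henceforth WWSK, study FQI with frozen, pre-trained features. Suppose that the features realize the value function, and that the feature covariance of the next states is at most $C_{\rm policy}$ times that of the data. If the initial distribution is also covered, their Lemma 4.3 shows that FQI succeeds when
$$\kappa:=\gamma^2C_{\rm policy}<1 .$$
The constant $1$ cannot be improved, since at $\kappa=1$ the value may be unidentifiable (Amortila et al., 2020). For frozen features, regression therefore works up to the statistical limit.

WWSK leave open how representation learning should be combined with policy evaluation, and they suggest that it may need training methods unlike those of supervised learning. We ask whether their own low distribution shift condition still permits a reduction to supervised learning once the whole predictor is trained.

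**Our Contributions.** We model the trainable predictors by a finite class $\mathcal F$ that contains $Q^\pi$ and is accessed only through an oracle minimizing a loss over $\mathcal F$. We assume that every $m$ members of $\mathcal F$, viewed as a feature map, satisfy the condition of WWSK. For each $m\ge2$ we find the exact threshold on $\kappa$ for three kinds of loss.

| Losses that can be minimized over $\mathcal F$ | Threshold $\kappa^*$ | At $m=2$ |
|---|---|---|
| **Supervised:** sums of convex functions of single predictions | $1-\frac1m$ | $1/2$ |
| **Convex:** arbitrary convex functions of the predictions | $1-\frac1{(2m-1)^2}$ | $8/9$ |
| **Signed:** least squares with weights of either sign | $1$ | $1$ |

- **Lower bounds (Theorem 5.1).** In the first two rows, if $\kappa>\kappa^*$, every algorithm has worst-case cost exponential in $\log|\mathcal F|$ at a sufficiently small constant accuracy. The cost counts samples and oracle use. The bound needs no complexity assumption, and it holds even when any fixed fraction below one of the data is on-policy.
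- **A matching algorithm (Theorem 4.3).** In every row, if $\kappa<\kappa^*$, the cost is polynomial in $\log|\mathcal F|$, $1/(\kappa^*-\kappa)$, the inverse accuracy and the coverage constant of the initial distribution. By comparison, FQI over $\mathcal F$ can fail as soon as $\kappa>1/4$.

For example, take $\gamma=0.99$ and $C_{\rm policy}=1$, so that no combination of $m$ predictors has a larger second moment at the next state. Supervised losses suffice in the worst case exactly when $m\ge51$, and convex losses exactly when $m\ge5$. Signed least squares needs only $m=2$.

These results concern black-box reductions and do not show that any particular architecture is hard to train. We do not settle the boundary case $\kappa=\kappa^*$ in the first two rows.

## 2 Related Work

**Statistical Understanding.** Realizability and coverage do not by themselves permit sample-efficient offline evaluation (Wang, Foster and Kakade, 2021; Amortila et al., 2020; Foster et al., 2022; Jia et al., 2024). Those lower bounds are information-theoretic, whereas our hard instances can be solved from $O(\log|\mathcal F|)$ samples.

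For fixed linear features, Perdomo et al. (2022) and Amortila et al. (2026) give sharper conditions than WWSK. Uehara et al. (2022) note the difficulty of extending such conditions to general classes. For general classes, Uehara et al. (2020) and Zanette (2023) analyze minimax programs, and van der Laan and Kallus (2026) reweight the data by occupancy ratios. Divergence of nonlinear temporal difference learning goes back to Tsitsiklis and Van Roy (1997), whose example concerns one algorithm.

**Oracle Lower Bounds.** Hazan and Koren (2016) prove black-box lower bounds for online learning with an optimization oracle. The closest work in RL is that of Golowich et al. (2024), who separate RL in block MDPs from regression; see also Rohatgi and Foster (2025). The hardness in Golowich et al. comes from exploration and holds for explicit classes under cryptographic assumptions. They observe that the offline problem in their model, under concentrability, does reduce to regression. Our problem involves neither exploration nor policy optimization. We know of no published work that determines oracle thresholds in terms of distribution shift.

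**Techniques.** Our algorithm combines Frank–Wolfe steps (Frank and Wolfe, 1956) with Maurey's sampling argument (Pisier, 1981). Boosted FQI appears in Tosatto et al. (2017), and blends of residual and temporal difference updates appear in Baird (1995). The supervised threshold has the same form as the square of the sharp restricted isometry constant of Cai and Zhang (2014), which also comes from averaging sparse combinations. Our lower bound uses reverse hypercontractivity and the leave-one-out argument of sample compression (Littlestone and Warmuth, 1986). Its on-policy component adapts the hidden-subset construction of Foster et al. (2022).

## 3 Background

**Offline Policy Evaluation.** We consider an MDP with state space $\mathcal S$, rewards in $[0,1]$, discount factor $\gamma\in(0,1)$ and initial distribution $\mu_{\rm init}$. The target policy $\pi$ is deterministic. We write $Q^\pi$ for its value function, $V^\pi=\mathbb E_{s\sim\mu_{\rm init}}Q^\pi(s,\pi(s))$ for its value, and $d^\pi$ for its normalized discounted occupancy measure.

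The dataset consists of $N$ independent samples $(z_i,r_i,\bar z_i)$. Here $z_i=(s_i,a_i)\sim\mu$, the reward $r_i$ and next state $s_i'$ come from the MDP, and $\bar z_i=(s_i',\pi(s_i'))$.

**Function Approximation.** We normalize values to $[0,1]$, which can be arranged by multiplying rewards by $1-\gamma$.

**Assumption 1 (Realizability).** $\mathcal F$ is a finite class of $[0,1]$-valued functions, and $Q^\pi\in\mathcal F$.

**Assumption 2 (Low Distribution Shift of Order $m$).** Every linear combination $g$ of at most $m$ members of $\mathcal F$ satisfies
$$\mathbb E\,g(\bar z)^2\le C_{\rm policy}\,\mathbb E\,g(z)^2,\qquad \mathbb E_{s\sim\mu_{\rm init}}\,g(s,\pi(s))^2\le C_{\rm init}\,\mathbb E\,g(z)^2,$$
where $(z,\bar z)$ is distributed as in the data, $C_{\rm policy}>0$ and $C_{\rm init}\ge1$.

These are the two covariance inequalities of WWSK for the feature map $(f_1,\dots,f_m)$. If $\mathcal F$ consists of linear heads on one representation satisfying their condition, Assumption 2 holds for all $m$. For networks with a linear output layer, it holds if every concatenation of $m$ last hidden layers satisfies their condition. We take $m\ge2$, so that the assumption controls the difference of two predictors.

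**Oracles.** An oracle call submits arbitrary state-action pairs $z^1,\dots,z^q$ and a loss $\ell:\mathbb R^q\to\mathbb R$. It returns black-box evaluation access to an exact minimizer of $\ell(f(z^1),\dots,f(z^q))$ over $\mathcal F$.

- The *supervised* oracle accepts $\ell(u)=\sum_j\ell_j(u_j)$ with each $\ell_j$ convex.
- The *convex* oracle accepts every convex $\ell$. This includes the Bellman residual $\sum_i(f(z_i)-r_i-\gamma f(\bar z_i))^2$.
- The *signed* oracle accepts $\ell(u)=\sum_j\lambda_j(u_j-y_j)^2$ with $\lambda_j,y_j\in\mathbb R$.

An algorithm has no other access to $\mathcal F$. Its *cost* is the total number of samples, calls, and points submitted or evaluated. Our upper bounds allow any tie-breaking rule. In our lower bounds, the oracle returns the first minimizer in a fixed ordering of $\mathcal F$.

**Notation.** Let $\kappa=\gamma^2C_{\rm policy}$, and let $\sigma=\sqrt{1-\kappa}$ when $\kappa<1$. The threshold $\kappa^*$ of each oracle is given in the table of Section 1. For a quadratic form $R$ on $\mathbb R^2$, put
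$$\hat R(g)=\frac1N\sum_iR\big(g(z_i),\gamma g(\bar z_i)\big).$$
We write $\|g\|^2$ for this quantity when $R=x^2+y^2$, and $\langle\cdot,\cdot\rangle$ for the associated bilinear form. Two forms recur:
$$G(x,y)=\kappa x^2-y^2,\qquad A(x,y)=x(x-y).$$
The first inequality of Assumption 2 says that $\mathbb E\,G(g(z),\gamma g(\bar z))\ge0$.

## 4 An Analysis of Ensemble Iteration under Low Distribution Shift

We begin with an elementary account of FQI over $\mathcal F$ with infinite data. It iterates $f_t\in\arg\min_{f\in\mathcal F}\|f-\mathcal Tf_{t-1}\|_{L^2(\mu)}$, where $\mathcal T$ is the Bellman operator of $\pi$. All full proofs are in Appendix A.

**Proposition 4.1.** Under Assumptions 1 and 2, this iteration converges to $Q^\pi$ in $L^2(\mu)$ from every $f_0\in\mathcal F$ if $\kappa<1/4$. For every $m$ and every $\kappa>1/4$, it can remain at an incorrect function forever. For $\kappa\ge1$, the value $V^\pi$ can be unidentifiable.

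To go beyond $1/4$, we maintain an ensemble, that is, a distribution $p$ on $\mathcal F$ with mean $g_p$. Assumption 2 need not hold for the error $g_p-Q^\pi$, which combines many members. However, the violation is bounded by a variance of the ensemble. We penalize that variance, measured by a quadratic form $R$ that the oracle can optimize.

**Lemma 4.2.** Fix one of the three oracles, taking $m=2$ for the signed oracle. Suppose $\Delta:=\kappa^*-\kappa>0$, and let $c=\Delta/12$. There are a nondegenerate quadratic form $R$ and a number $\eta\in(0,4]$ such that, on $\mathbb R^2$,
$$R\ge\frac{G}{m-1},\qquad \eta A-G-R\ge c\,(x^2+y^2),\qquad |R|\le6(x^2+y^2).\tag{1}$$
The form $R$ is diagonal and positive definite for the supervised oracle, positive definite for the convex oracle, and diagonal for the signed oracle.

Let $L=16/c$, and define
$$\mathrm{TD}_g(v)=\frac1N\sum_iv(z_i)\big(g(z_i)-r_i-\gamma g(\bar z_i)\big),\qquad \mathrm{Var}(p)=\mathbb E_{f\sim p}\hat R(f-g_p).$$
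Given the previous mean $g$, each round decreases
$$J_g(p)=\mathrm{Var}(p)+\eta\,\mathrm{TD}_g(g_p)+L\|g_p-g\|^2 .$$
The derivative of $J_g$ at $p$ toward the point mass $\mathbf 1_f$ is
$$\partial_{g,p}(f)=\hat R(f-g_p)-\mathrm{Var}(p)+\eta\,\mathrm{TD}_g(f-g_p)+2L\langle g_p-g,f-g_p\rangle .\tag{2}$$
This is $\hat R(f)$ plus an affine function of the $2N$ predictions of $f$. By Lemma 4.2 and completing squares, one call to the given oracle minimizes it over $\mathcal F$.

> **Algorithm 1: Variance-Penalized Ensemble Iteration**
>
> **Input:** the dataset, $(R,\eta,c)$ from Lemma 4.2, and a tolerance $\varepsilon_1\in(0,1)$.
>
> 1. Obtain any $f\in\mathcal F$ from the oracle, and set $p=\mathbf 1_f$.
> 2. Repeat for $T=\lceil64c^{-2}\log(2/\varepsilon_1)\rceil$ rounds:
>    - (a) Set $g=g_p$.
>    - (b) Find $f\in\arg\min_{\mathcal F}\partial_{g,p}$. If $\partial_{g,p}(f)<-\varepsilon_1$, replace $p$ by $p+\frac{\varepsilon_1}{8L}(\mathbf 1_f-p)$ and repeat (b).
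> 3. Return $\hat Q\in\arg\min_{f\in\mathcal F}\sum_i(f(z_i)-g_p(z_i))^2$.

**Theorem 4.3.** Fix one of the three oracles. Suppose Assumptions 1 and 2 hold with known $m\ge2$, $C_{\rm policy}$ and $C_{\rm init}$, and that $\Delta=\kappa^*-\kappa>0$. Let $\varepsilon,\delta\in(0,1)$ and $\varepsilon_1=c\varepsilon/(61C_{\rm init})$. If
$$N\ge\frac{8}{\varepsilon_1^2}\log\frac{6|\mathcal F|^2}{\delta},$$
then with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathbb E_{s\sim\mu_{\rm init}}\big(\hat Q(s,\pi(s))-Q^\pi(s,\pi(s))\big)^2\le\varepsilon .$$
It makes $\tilde O(C_{\rm init}^2\Delta^{-6}\varepsilon^{-2})$ oracle calls, each on at most $2N$ points.

*Proof Sketch.* The average of $m-1$ draws from $p$, minus $Q^\pi$, combines at most $m$ members of $\mathcal F$. Applying Assumption 2 to it bounds $\mathrm{Var}(p)$ from below in terms of the error $g_p-Q^\pi$. The stopping rule in step (b), tested at $f=Q^\pi$, bounds $\mathrm{Var}(p)$ from above. By the second inequality in (1), the two bounds together make the error contract. ∎

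## 5 Matching Lower Bounds

**Theorem 5.1.** Fix $m\ge2$, $\gamma,\alpha\in(0,1)$, and either the supervised or the convex oracle. Fix $C_{\rm policy}$ with $\kappa>\kappa^*$. There are constants $\varepsilon_0,C>0$, depending only on these choices, with the following property. For every integer $B\ge2$ there is a family of instances, sharing $\mathcal S$, $\pi$, $\mu$ and $\mu_{\rm init}$, such that:

1. every instance has $|\mathcal S|,|\mathcal F|\le B^C$ and $\mu\ge\alpha d^\pi$;
2. every instance satisfies Assumptions 1 and 2, with $C_{\rm init}=1/(\alpha(1-\gamma))$;
3. for every randomized algorithm of cost at most $B$, there is an instance on which its estimate $\hat V$ satisfies $|\hat V-V^\pi|\ge\varepsilon_0$ with probability greater than $1/3$.

Decreasing $C_{\rm policy}$ strengthens Assumption 2, so we may assume $\kappa^*<\kappa<1$. By Theorem 4.3, the signed oracle then solves the same instances to accuracy $\varepsilon_0/2$ with probability $0.99$, at cost $O(\log B)$.

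### 5.1 Construction

The class $\mathcal F$ lists $K$ independent *decoys*, followed by a *planted* function $f^*=Q^\pi$. The random part of $f^*$ solves the homogeneous Bellman equation at the sampled states, so the observed rewards do not reveal it. The decoys fluctuate less than $f^*$, which makes them competitive under convex losses. There is one action, which we omit. The integers $K,n$ and the constants $\rho\in(0,\gamma\kappa/4]$ and $b\in(0,1/6]$ are chosen later.

**Step 1: Draw the Codes.** Each function has an independent code $(\iota,\omega,\xi)$. The sign $\iota\in\{\pm1\}$ and the vector $\omega\in\{\pm1\}^n$ are independent and uniform. For a decoy, $\xi\sim\nu_\tau^n$ independently, where
$$\nu_\tau(0)=1-\tau,\qquad \nu_\tau(1)=\nu_\tau(-1)=\tau/2 .$$
The planted vector $\xi^*$ and a linear map $w:\mathbb R^2\to\mathbb R^2$ depend on the oracle.

| Oracle | Planted $\xi^*$ | $w(\omega_i,\xi_i)$ | $G(w(\omega_i,\xi_i))$ |
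|---|---|---|---|
| Supervised | $\xi^*=\omega^*$ | $(\omega_i,\xi_i)$ | $\kappa\omega_i^2-\xi_i^2$ |
| Convex | independent, uniform on $\{\pm1\}^n$ | $\frac12\big(\omega_i+\xi_i,\ (1-\sigma)\omega_i+(1+\sigma)\xi_i\big)$ | $\frac\sigma2\big((1-\sigma)\omega_i^2-(1+\sigma)\xi_i^2\big)$ |

For the planted code, $\mathbb E\,G(w)=-(1-\kappa)$ in both cases. For a decoy, $\beta:=\mathbb E\,G(w)$ tends to $\kappa$ in the first case and to $\sigma(1-\sigma)/2$ in the second, as $\tau\to0$. In each case the limit exceeds $(m-1)(1-\kappa)$ exactly when $\kappa>\kappa^*$. We therefore fix $\tau\in(0,1/2)$ with
$$\beta>(m-1)(1-\kappa).\tag{3}$$

**Step 2: Define the MDP and the Functions.** There is an absorbing state $\bot$, at which the reward and all functions vanish. The other states form two components.

*The off-policy component* has states $v_i$ and $v_{i,l}$ for $i,l\in[n]$. For each $i$, independently draw a uniform ordered pair $(l_i,l_i')$ of distinct labels. State $v_i$ pays $1/2-\gamma\kappa/4$ and moves to $v_{i,l_i}$ or $v_{i,l_i'}$ with equal probability. The function with code $(\iota,\omega,\xi)$ satisfies
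$$\big(f(v_i),\gamma f(v_{i,l_i})\big)=w_{\rm base}+\rho\,w(\omega_i,\xi_i),\qquad w_{\rm base}=(1/2,\ \gamma\kappa/4).\tag{4}$$
At the second successor $v_{i,l_i'}$, a decoy repeats its value at $v_{i,l_i}$. The planted function instead takes the successor value given by (4) with $\omega_i^*$ and $\xi_i^*$ exchanged. All functions vanish at the remaining states $v_{i,l}$. Each $v_{i,l}$ pays $f^*(v_{i,l})$ and moves to $\bot$.

*The initial component* contains the initial state $s_0$, states $u_1,\dots,u_{(h+2)n}$, and states $t_{+1},t_{-1},t_0$. Here $h$ is a fixed positive integer with $(h/(h+2))^2\ge\alpha$. Draw a uniform set $I\subset[(h+2)n]$ of size $hn$.

- State $s_0$ pays $0$ and moves to a uniform $u_j$ with $j\in I$.
- For $j\in I$, state $u_j$ pays $0$. It moves to $t_{\iota^*}$ with probability $\frac{h+1}{2h}$ and to $t_{-\iota^*}$ otherwise.
- For $j\notin I$, state $u_j$ pays $0$ and moves to $t_{-\iota^*}$ or $t_0$ with equal probability.
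- Each state $t$ among $t_{+1},t_{-1},t_0$ pays $f^*(t)$ and moves to $\bot$.

On this component, a function depends only on its sign $\iota$:
$$f(t_{\pm1})=b(3\pm1),\qquad f(t_0)=b\big(3+\iota(1+2/h)\big),$$
$$f(u_j)=\gamma b(3+\iota/h),\qquad f(s_0)=\gamma^2b(3+\iota/h).$$

**Step 3: Choose the Data Distribution.** Let $\mu_0$ put mass $1-\gamma$ on $s_0$, mass $\gamma(1-\gamma)$ uniformly on all the $u_j$, mass $\gamma^2(1-\gamma)$ uniformly on $\{t_{+1},t_{-1}\}$, and mass $\gamma^3$ on $\bot$. Set
$$\mu=\frac h{h+2}\,\mu_0+\frac2{h+2}\,\mathrm{Unif}\{v_1,\dots,v_n\}.$$

### 5.2 Results and Analysis

The first lemma verifies the assumptions. It is the only place where the threshold is used.

**Lemma 5.2.** There are constants $\rho,b,C_1>0$, independent of $K$ and $n$, such that the following holds whenever $K\ge m$ and $n\ge C_1\log(K+1)$. The instance always satisfies $f^*=Q^\pi$, Assumption 1 and $\mu\ge\alpha d^\pi$. With probability at least $0.99$, it satisfies Assumption 2 with $C_{\rm init}=1/(\alpha(1-\gamma))$.

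The second lemma shows that a permitted loss cannot favor the planted code too strongly. Define the *masked* function $f^\circ$ by changing $f$ to zero at every second successor $v_{i,l_i'}$. Given the labels $(l_i)$, the masked function is determined by its code, through the same rule for planted and decoy codes. Let $\mathsf P_*$ and $\mathsf P_{\rm d}$ be the laws of planted and decoy codes, and let $\chi=\tau/(1+\tau)$.

**Lemma 5.3.** Fix $(l_i)$, a call permitted by the oracle, and $\theta\in\mathbb R$. The set $E$ of codes whose masked function has loss strictly below $\theta$ satisfies
$$\mathsf P_*(E)\le2\,\mathsf P_{\rm d}(E)^\chi .$$

*Proof Sketch of Theorem 5.1.* With high probability, the algorithm sees at most one successor of each $v_i$ and cannot guess the other. We may therefore mask all functions. Now run the algorithm on the decoys alone. By exchangeability, one additional decoy would improve on some answer with probability at most $B/(K+1)$. By Lemma 5.3, the planted function would do so with probability at most $2B(B/K)^\chi$. For a suitable $K=B^{O(1)}$, the oracle is thus unlikely ever to return $f^*$, and the algorithm cannot determine $\iota^*$. ∎

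## 6 Further Methodological Discussion

**Why does the lower bound need some off-policy data?** If $\mu=d^\pi$, the law of $\bar z$ is at most $\mu/\gamma$. Assumption 2 then holds for every $m$, with $\kappa=\gamma$ and $C_{\rm init}=1/(1-\gamma)$. Taking $m$ large in Theorem 4.3 shows that supervised losses suffice. Theorem 5.1 shows that any fixed positive fraction of off-policy data can remove this guarantee. The accuracy $\varepsilon_0$ shrinks with that fraction.

**Would a trainable output scale help?** Replace $\mathcal F$ by $\{\lambda f:\lambda\in\Theta,\ f\in\mathcal F\}$ for a finite set $\Theta\subset[0,1]$ containing $1$. Assumptions 1 and 2 are unaffected. The codes that improve on an oracle answer now form a union of $|\Theta|$ sets of the kind in Lemma 5.3. The proof therefore goes through with $K$ multiplied by $|\Theta|^{1/\chi}$.

**What does the lower bound leave out?** As in Foster et al. (2022), our off-policy data include states that are unreachable from $s_0$. Complete trajectories of a behavior policy may lead to different thresholds. We also do not cover oracles for enlarged classes, such as several predictors trained jointly, or algorithms that inspect a parametrization of $\mathcal F$.

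## 7 Discussion and Implications

With frozen linear features, the statistical threshold and the threshold for regression are both $\kappa=1$. With a trained black-box predictor they separate, and the gap depends on the training loss.

**Representation Learning in Offline RL.** In this model, the suggestion of WWSK that offline RL calls for other training objectives is provably correct. For $1-1/m<\kappa<1$, no adaptive choice of labels, nonnegative weights or pointwise convex losses gives an efficient reduction. Coupling the predictions at consecutive states helps quadratically: the required order $m$ falls from about $1/(1-\kappa)$ to about $1/(2\sqrt{1-\kappa})$.

**Implications for Objective Design.** The remaining range is out of reach for losses that are convex in the predictions. It is reached by the penalty $R\approx\kappa x^2-y^2$, which discourages ensemble disagreement at sampled states and rewards it at their successors. Whether this objective can be optimized well over practical networks remains open.

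## A Omitted Proofs

### A.1 Proof of Proposition 4.1

In this proof, norms are in $L^2(\mu)$. Since $Q^\pi\in\mathcal F$, the triangle inequality, Jensen's inequality and Assumption 2 give
$$\|f_t-Q^\pi\|\le2\|\mathcal Tf_{t-1}-Q^\pi\|\le2\sqrt\kappa\,\|f_{t-1}-Q^\pi\| .$$
This proves the first claim.

For the other claims it suffices to consider $\kappa\le1$. Take a chain $s\to s'\to\bot$, where $\bot$ is absorbing with zero reward. The rewards at $s$ and $s'$ are $\gamma(1-\sqrt\kappa)$ and $\sqrt\kappa$. Let $\mu$ and $\mu_{\rm init}$ be concentrated on $s$, and let $\mathcal F=\{0,Q^\pi\}$. Since $Q^\pi(s)=\gamma$ and $Q^\pi(s')=\sqrt\kappa$, Assumption 2 holds for all $m$.

If $\kappa>1/4$, then $(\mathcal T0)(s)<\gamma/2$, so FQI started at $0$ stays there. If $\kappa=1$, the data are identical to those of the chain with zero rewards, whose value function also lies in $\mathcal F$. The case $\kappa=1$ is essentially the example of Amortila et al. (2020). ∎

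### A.2 Proof of Lemma 4.2

Put $k=m-1$ and $H=(x-y)^2+\sigma^2x^2$. Expanding gives
$$2A-G=H,\qquad ((1+\sigma)x-y)^2=H+2\sigma A,$$
$$G=\frac{1-\sigma}{2\sigma}\big((1+\sigma)x-y\big)^2-\frac{1+\sigma}{2\sigma}\big((1-\sigma)x-y\big)^2 .$$
These identities verify the last column of the following table, and show that $R_0\ge G/k$ in each row.

| Oracle | $R_0$ | $\eta$ | $\eta A-G-R_0$ |
|---|---|---|---|
| Supervised | $\kappa x^2/k$ | $2$ | $(x-y)^2+\frac mk\Delta x^2$ |
| Convex | $\frac{1-\sigma}{2k\sigma}((1+\sigma)x-y)^2$ | $2+\frac{1-\sigma}k$ | $\frac{(2m-1)\sigma-1}{2k\sigma}H$ |
| Signed ($k=1$) | $G$ | $4$ | $2H$ |

Since $x^2+y^2\le3x^2+2(x-y)^2$, we have $(x-y)^2+\lambda x^2\ge\frac\lambda3(x^2+y^2)$ for $\lambda\in[0,1]$. Hence the last column is at least $\frac\Delta3(x^2+y^2)$ in the first and third rows.

In the second row, let $\sigma_*=1/(2m-1)$, so that $\Delta=\sigma^2-\sigma_*^2>0$. The coefficient of $H$ is at least $(\sigma-\sigma_*)/\sigma$. The last column is therefore at least
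$$\frac{\sigma(\sigma-\sigma_*)}3(x^2+y^2)\ge\frac\Delta6(x^2+y^2).$$
Moreover, $\sigma>\sigma_*$ implies $\frac{1-\sigma}{2k\sigma}<1$. Thus $|R_0|\le5(x^2+y^2)$ in every row.

Now $R=R_0+c(x^2+y^2)$ satisfies (1) and has the stated structure. In the signed case $R=(\kappa+c)x^2-(1-c)y^2$, which is nondegenerate. ∎

### A.3 Proof of Theorem 4.3

Write $Q=Q^\pi$. For the signed oracle we use Assumption 2 with $m=2$, which follows from any higher order.

**Number of calls.** For $\lambda\in[0,1]$,
$$J_g\big(p+\lambda(\mathbf 1_f-p)\big)=J_g(p)+\lambda\,\partial_{g,p}(f)+\lambda^2\big(L\|f-g_p\|^2-\hat R(f-g_p)\big).$$
Any two $[0,1]$-valued functions have squared distance at most $2$, and $L\ge192$. The coefficient of $\lambda^2$ is therefore at most $2(L+6)\le4L$. So each update in step (b) decreases $J_g$ by at least $\varepsilon_1^2/(16L)$.

We also have $|\mathrm{Var}(p)|\le12$ and $|\eta\,\mathrm{TD}_g(g_p)|\le8$. Thus $J_g$ ranges over an interval of length at most $40+2L\le3L$. Each round makes at most $48L^2/\varepsilon_1^2+1$ calls, which gives the stated total.

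**Concentration.** For $e,e'\in\mathcal F-Q$, consider
$$\frac1N\sum_ie(z_i)e'(z_i),\qquad\frac1N\sum_ie(\bar z_i)e'(\bar z_i),\qquad \mathrm{TD}_Q(e).$$
All summands lie in $[-2,2]$, and the third average has mean zero by the Bellman equation. By Hoeffding's inequality and a union bound, all these averages are within $\varepsilon_1$ of their means with probability at least $1-6|\mathcal F|^2\exp(-N\varepsilon_1^2/8)\ge1-\delta$. We work on this event. By linearity in each argument, the same bounds hold for all $e,e'\in\mathrm{conv}(\mathcal F)-Q$.

**A lower bound on the variance.** Fix any ensemble $p$. Draw $f_1,\dots,f_{m-1}$ independently from $p$, and put $v=\frac1{m-1}\sum_jf_j-Q$. Assumption 2 and concentration give $\hat G(v)\ge-2\varepsilon_1$ for every outcome of the draws. Taking the expectation over the draws,
$$\hat G(g_p-Q)+\frac1{m-1}\mathbb E_{f\sim p}\hat G(f-g_p)\ge-2\varepsilon_1 .$$
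Since $R\ge G/(m-1)$, it follows that
$$\mathrm{Var}(p)\ge-\hat G(g_p-Q)-2\varepsilon_1.\tag{5}$$

**Contraction.** Consider a round that starts with mean $g$ and ends with ensemble $p$. Put $e=g-Q$ and $e'=g_p-Q$. Since $Q\in\mathcal F$, the stopping rule gives $\partial_{g,p}(Q)\ge-\varepsilon_1$. By (2), this reads
$$\hat R(e')-\mathrm{Var}(p)-\eta\,\mathrm{TD}_g(e')+L\big(\|e\|^2-\|e'\|^2-\|e'-e\|^2\big)\ge-\varepsilon_1.\tag{6}$$
Concentration and the Cauchy–Schwarz inequality give
$$\begin{aligned}\mathrm{TD}_g(e')&=\mathrm{TD}_Q(e')+\frac1N\sum_ie'(z_i)\big(e(z_i)-\gamma e(\bar z_i)\big)\\&\ge\hat A(e')-\sqrt2\,\|e'\|\,\|e'-e\|-\varepsilon_1.\end{aligned}\tag{7}$$
Substitute (5) and (7) into (6), and use (1) and $\eta\le4$:
$$(L+c)\|e'\|^2\le L\|e\|^2+4\sqrt2\,\|e'\|\,\|e'-e\|-L\|e'-e\|^2+7\varepsilon_1 .$$
The two middle terms on the right sum to at most $8\|e'\|^2/L=c\|e'\|^2/2$. Hence
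$$(L+c/2)\|e'\|^2\le L\|e\|^2+7\varepsilon_1 .$$
After $T$ rounds,
$$\|g_p-Q\|^2\le2(1+c^2/32)^{-T}+14\varepsilon_1/c\le15\varepsilon_1/c .$$

**The output.** By the optimality of $\hat Q$ and the triangle inequality,
$$\frac1N\sum_i(\hat Q-Q)(z_i)^2\le4\|g_p-Q\|^2\le60\varepsilon_1/c .$$
Concentration gives $\mathbb E_\mu(\hat Q-Q)^2\le61\varepsilon_1/c$. The second inequality of Assumption 2, applied to $\hat Q-Q$, bounds the error under $\mu_{\rm init}$ by $61C_{\rm init}\varepsilon_1/c=\varepsilon$. ∎

### A.4 Proof of Lemma 5.2

**Realizability.** Both coordinates of $w(\omega_i,\xi_i)$ lie in $[-1,1]$. The bounds on $\rho$ and $b$ therefore place all values and rewards in $[0,1]$.

Write $w=(w_1,w_2)$. For both oracles, the planted code satisfies
$$w_1(\omega_i^*,\xi_i^*)=w_1(\xi_i^*,\omega_i^*)=\tfrac12\big(w_2(\omega_i^*,\xi_i^*)+w_2(\xi_i^*,\omega_i^*)\big).\tag{8}$$
This gives the Bellman equation for $f^*$ at $v_i$. From every $u_j$, whether or not $j\in I$, the expected next value of $f^*$ is $b(3+\iota^*/h)$. This gives the equation at $u_j$. At all other states it is immediate, so $f^*=Q^\pi$.

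**Coverage.** The ratio $\mu_0/d^\pi$ equals $1$ at $s_0$ and $\bot$. It equals $h/(h+2)$ at $u_j$ for $j\in I$, and is at least $h/(h+1)$ at $t_{\pm1}$. No other state is reachable, so $\mu\ge(h/(h+2))^2d^\pi\ge\alpha d^\pi$. In particular $\mu(s_0)\ge\alpha(1-\gamma)$, which gives the stated $C_{\rm init}$.

**Distribution shift.** Let $G(\cdot\,,\cdot)$ also denote the symmetric bilinear form associated with $G$. For two entries $f,f'$ of the list $\mathcal F$, define
$$M_{ff'}=\frac1{2n}\sum_{i=1}^n\ \sum_{l\in\{l_i,l_i'\}}G\Big(\big(f(v_i),\gamma f(v_{i,l})\big),\big(f'(v_i),\gamma f'(v_{i,l})\big)\Big).$$
This is an average of $n$ independent variables in $[-1,1]$. The codes are independent and centered, and the planted law is invariant under exchanging $\omega_i^*$ and $\xi_i^*$. Using (8) at the second successor, we obtain
$$\mathbb EM_{ff'}=G(w_{\rm base})+\rho^2\cdot\begin{cases}0&\text{for distinct entries},\\ \beta&\text{for a decoy with itself},\\ -(1-\kappa)&\text{for } f^* \text{ with itself}.\end{cases}$$
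Here $G(w_{\rm base})=\kappa/4-\gamma^2\kappa^2/16>0$.

Take $m$ distinct entries $f_1,\dots,f_m$, listing $f^*$ first if it is among them, and a unit vector $a\in\mathbb R^m$. The expectation of $\sum_{j,j'}a_ja_{j'}M_{f_jf_{j'}}$ is at least
$$G(w_{\rm base})\Big(\sum_ja_j\Big)^2+\rho^2\Big[\beta\sum_{j\ge2}a_j^2-(1-\kappa)a_1^2\Big].\tag{9}$$
If $\sum_ja_j=0$, then $a_1^2\le(m-1)\sum_{j\ge2}a_j^2$, so the bracket is positive by (3). Consequently, on the compact set of unit vectors where the bracket is nonpositive, $(\sum_ja_j)^2$ is bounded away from zero. We can thus fix $\rho\le\gamma\kappa/4$ so small that (9) is positive on the whole unit sphere. Let $2q_0>0$ be its minimum.

For a sufficiently large $C_1$, Hoeffding's inequality shows that with probability at least $0.99$, all $(K+1)^2$ entries of $M$ are within $q_0/m$ of their means. On this event, $\sum_{j,j'}a_ja_{j'}M_{f_jf_{j'}}\ge q_0$ for every choice of entries and every unit vector $a$.

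On the initial component and at $\bot$, the function $g=\sum_ja_jf_j$ satisfies $|g|\le6b\sqrt m$. Therefore
$$\mathbb E\,G\big(g(z),\gamma g(\bar z)\big)\ge\frac{2q_0}{h+2}-36mb^2 .$$
This is nonnegative for a sufficiently small constant $b\le1/6$, which proves Assumption 2. ∎

### A.5 Proof of Lemma 5.3

We use reverse hypercontractivity in the following form (Borell, 1982; Mossel et al., 2006). Let $X$ be uniform on $\{\pm1\}^n$, and obtain $Y$ by flipping each coordinate independently with probability $\tau\in(0,1/2)$. Then for all $U,U'\subseteq\{\pm1\}^n$,
$$\Pr(X\in U,\ Y\in U')\ge\big(\Pr(X\in U)\Pr(Y\in U')\big)^{1/(2\tau)} .$$

Let $\mathcal C\subseteq\mathbb R^n$ be convex, and take $U=\mathcal C\cap\{\pm1\}^n$ and $U'=-U$. If $X\in U$ and $Y\in U'$, the midpoint $(X-Y)/2$ lies in $\mathcal C$. This midpoint has law $\nu_\tau^n$, so
$$\nu_\tau^n(\mathcal C)\ge\Pr(X\in\mathcal C)^{1/\tau}.\tag{10}$$

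**Convex oracle.** Condition on $(\iota,\omega)$, which has the same law for planted and decoy codes. The masked function is affine in $\xi$, so the vectors $\xi\in\mathbb R^n$ with loss below $\theta$ form a convex set. Let $p_*$ and $p_{\rm d}$ be the conditional probabilities of $E$ under the two laws. By (10), $p_*\le p_{\rm d}^\tau\le p_{\rm d}^\chi$.

**Supervised oracle.** Condition on $\iota$, and define $p_*$ and $p_{\rm d}$ accordingly. Each value of the masked function depends on $\omega$ alone or on $\xi$ alone. The loss therefore has the form $\ell'(\omega)+\ell''(\xi)$, with $\ell''$ convex. The set
$$U=\{\omega\in\{\pm1\}^n:\ell'(\omega)+\ell''(\omega)<\theta\}$$
has uniform measure $p_*$, and we may assume $p_*>0$.

Let $\theta'$ be a median of $\ell'$ on $U$. At least half of $U$ has $\ell'\le\theta'$. At least half has $\ell'\ge\theta'$, and hence $\ell''<\theta-\theta'$. For a decoy, $\omega$ and $\xi$ are independent, so (10) gives
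$$p_{\rm d}\ge\Pr\big(\ell'(\omega)\le\theta'\big)\cdot\nu_\tau^n\big(\ell''<\theta-\theta'\big)\ge(p_*/2)^{1+1/\tau}.$$
Thus $p_*\le2p_{\rm d}^\chi$.

In both cases, Jensen's inequality for the concave function $t\mapsto t^\chi$ removes the conditioning. ∎

### A.6 Proof of Theorem 5.1

Set
$$K=m+\big\lceil B(200B)^{1/\chi}\big\rceil,\qquad n=\big\lceil100B^2+C_1\log(K+1)\big\rceil,\qquad\varepsilon_0=\gamma^2b/h .$$
The family consists of all outcomes of the construction that satisfy Assumption 2. Items 1 and 2 follow from Lemma 5.2 and these choices.

For item 3, draw an instance without conditioning on Assumption 2, and fix the algorithm's random seed. We give the algorithm a dataset $D$ of $B$ samples for free, and stop it before it exceeds $B$ calls or $B$ submitted and evaluated points. A run *succeeds* if $|\hat V-f^*(s_0)|<\varepsilon_0$. We modify the experiment three times.

**Step 1: Simplify the Data.** Let $\mathcal E$ be the event that no state $u_j$ or $v_i$ occurs in two samples. A sample contains at most one such state. Given the instance, it contains any particular one with probability at most $1/n$. Hence $\Pr(\mathcal E^c)\le\binom B2/n\le0.01$.

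Form $D'$ from $D$ by two changes. Replace the indices of the $u$-states by a fresh uniform sequence of distinct indices, and replace every observed $v_{i,l_i'}$ by $v_{i,l_i}$. Conditionally on $\mathcal E$, neither change affects the joint law of the dataset and the ordered list $\mathcal F$:

- For the first change, $\mathcal F$ does not depend on $I$, and the joint law of $I$ and the data is invariant under permutations of the $u$-indices.
- For the second change, exchange $l_i$ with $l_i'$ and, simultaneously, $\omega_i^*$ with $\xi_i^*$. This preserves the law of these variables. By (8), it leaves every function in $\mathcal F$ unchanged. Condition on the sampled indices $i$ and on the independent coins selecting the first or second successor, and apply the exchange at each $i$ whose coin selects the second.

Running on $D'$ instead of $D$ therefore changes the success probability by at most $0.01$.

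We now consider the unconditional law of $D'$. A uniformly sampled $u$-state moves to $t_{+1},t_{-1},t_0$ with probabilities
$$\frac{h+1}{2(h+2)},\qquad\frac{h+1}{2(h+2)},\qquad\frac1{h+2},$$
whatever $\iota^*$ and $I$ are. The rewards on the support of $\mu$ are the same in all instances. Thus, given $(l_i)$, the dataset $D'$ is independent of all codes and of $(l_i')$.

**Step 2: Mask the Functions.** Replace every $f$ by $f^\circ$ in all calls and evaluations. Given $(l_i)$, this run is independent of $(l_i')$. It therefore submits or evaluates some state $v_{i,l_i'}$ with probability at most $B/(n-1)\le0.01$. When it does not, it coincides with the run of Step 1, by induction on the queries.

**Step 3: Delete the Planted Function.** Run the algorithm on $D'$ and the $K$ masked decoys. Let $E_t$ be the set of codes whose masked function has strictly smaller loss than the answer to call $t$. Put $E_t=\emptyset$ if there is no such call. Since $f^*$ is last in the ordering, this run coincides with that of Step 2 unless the planted code lies in some $E_t$.

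We claim that
$$\mathbb E\,\mathsf P_{\rm d}(E_t)\le\frac B{K+1}.\tag{11}$$
To see this, draw $K+1$ independent decoys. Let $\mathcal B_j$ be the event that decoy $j$ has strictly smaller loss than the answer to some call in the run on the other $K$ decoys. These events have a common probability, which is at least $\mathbb E\,\mathsf P_{\rm d}(E_t)$. If the run on all $K+1$ decoys never returns decoy $j$, then deleting it leaves the run unchanged, so $\mathcal B_j$ fails. At most $B$ decoys are returned, so at most $B$ of the events occur. This proves (11).

The planted code is independent of the run on the decoys. By Lemma 5.3, Jensen's inequality and (11), it lies in some $E_t$ with probability at most
$$\sum_{t=1}^B2\,\mathbb E\big[\mathsf P_{\rm d}(E_t)^\chi\big]\le2B(B/K)^\chi\le0.01 .$$

**Conclusion.** In Step 3, the output is independent of $\iota^*$. Since $f^*(s_0)=3\gamma^2b+\iota^*\varepsilon_0$, that run succeeds with probability at most $1/2$. The original run therefore succeeds with probability at most $0.53$, and the same bound holds after averaging over the seed. Conditioning on Assumption 2 raises the bound to at most $0.53/0.99<2/3$. Hence the algorithm fails with probability greater than $1/3$ on some instance of the family. ∎
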